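# Rule Lists Learning with Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule list that is nearly optimal for a large dataset can be found by running an exact solver on a random sample. For lists of at most $k$ rules chosen among $N$ conditions, Pellegrina and Vandin (KDD 2024) proved that $O\big((k\ln(eN)+\ln\frac1\delta)/(\varepsilon^2\theta)\big)$ instances give an $(\varepsilon,\theta)$-approximation with probability $1-\delta$. We show that the optimal sample size is
$$\Theta\left(\frac{k\ln(eN/k)+\ln\frac1\delta}{\varepsilon^2\theta}\right).$$
It is attained by calling any exact solver once and then greedily reordering the rules it returns. Known learners that reach this rate for general classes do not output a rule list. We also show that the order matters: with arbitrary tie-breaking, an additional doubly logarithmic term is sufficient and, in general, necessary. Finally, we determine the VC-dimension of rule lists up to an absolute constant for all values of the parameters.

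## 1 Introduction

A rule list classifies an instance by scanning a sequence of if-then rules, so a person can check each of its decisions. Computing the best list is expensive, and the cost grows with the number of training instances. The SamRuLe algorithm of Pellegrina and Vandin [PV24] therefore runs an exact solver on a random sample. Its sample size is proportional to $k\ln(eN)$, which is essentially the logarithm of the number of lists.

This quantity pays for two choices. Selecting the rules costs $k\ln(eN/k)$, and ordering them costs about $k\ln k$. General VC bounds avoid the second cost, but they introduce a factor $\ln(1/\theta)$, where $\theta$ is the loss level down to which a relative guarantee is required. For some classes, every learner that outputs a member of the class must pay this factor [HLZ24]. Leaving the class is not an option here, since the interpretable model is what we want to obtain.

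*Contributions.* We prove that for rule lists both costs can be avoided at once. Let
$$\nu=k\ln\frac{eN}{k},\qquad \psi=\ln\min\Big\{k,\ \ln\frac{e}{\varepsilon\theta}\Big\}.$$

- We give an algorithm, SortRuLe, that returns an $(\varepsilon,\theta)$-approximation from $O\big((\nu+\ln\frac1\delta)/(\varepsilon^2\theta)\big)$ instances (Theorem 4.8). No sampling algorithm does better by more than a constant factor (Theorem 5.1).
- We sharpen the analysis of SamRuLe itself. Every minimizer of the sample loss is an $(\varepsilon,\theta)$-approximation after $O(k\psi/(\varepsilon\theta))$ further instances (Theorem 4.9). This term is tight for single-feature conditions (Theorem 5.2).
- We prove that the VC-dimension of rule lists is $\Theta(\nu)$ for every length, condition width and number of features (Theorems 4.1 and 4.2). This closes the gap posed as an open problem in [PV24].

The table compares the orders of the sample sizes for constant $\delta$.

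| Method | Outputs a rule list | Sample size |
|---|---|---|
| SamRuLe, as analyzed in [PV24] | yes | $k\ln(eN)/(\varepsilon^2\theta)$ |
| Any minimizer, by [LLS01] and Theorem 4.1 | yes | $\nu\ln(e/\theta)/(\varepsilon^2\theta)$ |
| [MQZ26] and Theorem 4.1, unregularized loss | no | $\nu/(\varepsilon^2\theta)$ |
| **Any minimizer, by Theorem 4.9** | yes | $\nu/(\varepsilon^2\theta)+k\psi/(\varepsilon\theta)$ |
| **SortRuLe, by Theorem 4.8** | yes | $\nu/(\varepsilon^2\theta)$ |

The gain over [PV24] is of order $\ln(eN)/\ln(eN/k)$, which reaches $\ln N$ for long lists. When $k\le N^{1-\Omega(1)}$ the gain is a constant, and our lower bound shows that nothing more is possible. Our results concern orders of growth. The constants are not optimized, and we report no experiments.

## 2 Related Works

Rule lists were introduced by Rivest [Riv87], together with a greedy algorithm for noiseless data. Exact solvers such as CORELS [ALA+18] handle arbitrary labels. The work closest to ours is [PV24], from which we take the problem, the notion of approximation and the scheme of solving exactly on a sample. Its VC-dimension bounds differ by an unbounded factor when $k$ is close to $N$.

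Among results for general classes, the bounds of Li, Long and Srinivasan [LLS01] apply to every empirical minimizer and contain the factor $\ln(1/\theta)$. Hanneke, Larsen and Zhivotovskiy [HLZ24] construct classes for which no proper learner avoids it. Mathiasen, Qian and Zhivotovskiy [MQZ26] recently obtained the optimal rate for all VC classes with an improper learner. We attain that rate for rule lists with a proper learner, which also minimizes the regularized sample loss.

A second line of work uses sample compression. Stable compression schemes give logarithm-free bounds on noiseless data [BHMZ20]. They also do so on noisy data if the whole learner is stable [HK21]. Our reordering step is an instance of the reduction of David, Moran and Yehudayoff [DMY16], which compresses the instances that a minimizer classifies correctly. That reduction does not preserve stability, because deleting one instance may change the minimizer, and its usual analysis loses a logarithm. The new ingredients that remove this logarithm are the counting and packing bounds of Section 4.1.3.

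Several of our tools are classical. We use the representation of rule lists as threshold functions [EHKV89], the sampling lemma of Gärtner and Welzl [GW01], and subsampling and chaining in the manner of Dudley [Dud78] and Haussler [Hau95]. Identifying a list by a vector of counts is analogous to Chow's parameters [Cho61] and to Dhar's burning procedure [Dha90]. Solutions with few violated constraints were counted in geometric optimization by Matoušek [Mat95]. Theorem 5.1 adapts the construction of Devroye and Lugosi [DL95]. Theorem 5.2 hides errors on unseen points, as do the lower bounds of Auer and Ortner [AO07].

## 3 Preliminaries

A dataset $\mathcal D$ is a finite collection of instances $(s,t)\in\{0,1\}^d\times\{0,1\}$. Copies of an instance count as different elements of a collection. We identify $s$ with the set of its features equal to $1$.

Fix $1\le z\le d$. A *condition* is a nonempty set $c$ of at most $z$ features, and $s$ *satisfies* $c$ if $c\subseteq s$. The number of conditions is
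$$N=\sum_{i=1}^z\binom di .$$
A *rule* $(c\to p)$ consists of a condition and a prediction $p\in\{0,1\}$. A *rule list* $R$ is a sequence of $|R|$ rules followed by a default prediction. An instance is *captured* by the first rule whose condition it satisfies, and receives the prediction of that rule. If there is no such rule, it receives the default.

Let $\mathcal R_k^z$ be the set of lists with $|R|\le k$, and let $VC(\mathcal R_k^z)$ be its VC-dimension on $\{0,1\}^d$. A repeated condition captures nothing and can be deleted. We therefore assume that the conditions in a list are distinct, and that $1\le k\le N$. In particular $\nu\ge k$. The parameter $\omega=kz\ln(2ed/z)+2$ of [PV24] is $\Theta(k\ln(eN))$, since $\max\{(d/z)^z,2^z-1\}\le N\le(ed/z)^z$.

For a collection $U$, the *mistake set* $M_U(R)$ consists of the instances of $U$ that $R$ misclassifies. Given $\alpha\ge0$, the loss is
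$$\ell(R,U)=\frac{|M_U(R)|}{|U|}+\alpha|R| .$$
Let $R^\star$ minimize $\ell(\cdot,\mathcal D)$ over $\mathcal R_k^z$.

**Definition 3.1** ([PV24]). For $\varepsilon,\theta\in(0,1]$, a list $R$ is an *$(\varepsilon,\theta)$-approximation* if
$$\ell(R,\mathcal D)\le\ell(R^\star,\mathcal D)+\varepsilon\max\{\ell(R^\star,\mathcal D),\theta\}.$$

A *sample* $\mathcal S$ of size $m$ consists of $m$ independent uniform draws from $\mathcal D$. For a failure probability $\delta\in(0,1)$ we write $\gamma=\nu+\ln(1/\delta)$.

A *rule set* $Q$ is an unordered set of at most $k$ rules with distinct conditions, together with a default prediction. We denote by $\Pi(Q)$ the lists obtained by ordering all the rules of $Q$. There are at most $2\sum_{i\le k}2^i\binom Ni\le2(2eN/k)^k$ rule sets.

## 4 SortRuLe Algorithm

Fix a total order $\prec$ on all rules, independently of the data. A collection $T$ is *$Q$-consistent* if some list in $\Pi(Q)$ makes no mistake on $T$. For such a $T$ we define $G_Q(T)\in\Pi(Q)$ by Rivest's greedy procedure, with priorities given by $\prec$.

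The procedure starts from the empty sequence. An instance of $T$ *blocks* a rule $(c\to p)$ if it is not captured by the rules placed so far, satisfies $c$, and has a label different from $p$. At each step, the procedure appends the $\prec$-first rule of $Q$ that is neither placed nor blocked. Lemma 4.3 shows that such a rule exists until all rules are placed.

SortRuLe has three steps, where $C$ is the absolute constant of Theorem 4.8.

1. Draw a sample $\mathcal S$ of size $m=\lceil C\gamma/(\varepsilon^2\theta)\rceil$.
2. Compute any minimizer $\hat R$ of $\ell(\cdot,\mathcal S)$ over $\mathcal R_k^z$, and let $Q$ be its rule set.
3. Return $\tilde R=G_Q\big(\mathcal S\setminus M_{\mathcal S}(\hat R)\big)$.

Step 3 takes $O(kzm)$ time if we maintain the number of instances blocking each rule. The list $\tilde R$ has the same length as $\hat R$ and makes no new mistake on $\mathcal S$, so it also minimizes $\ell(\cdot,\mathcal S)$. Hence the guarantee of [PV24], with its explicit constants, applies to $\tilde R$ as well, and one may use the smaller of the two sample sizes.

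Section 4.1 contains the combinatorial results, and Section 4.2 derives the guarantees. The longer proofs are in the Appendix.

### 4.1 Complexity of Rule Lists

#### 4.1.1 Upper bound to the VC-dimension

The upper bound follows from the standard counting argument for sparse threshold functions.

**Theorem 4.1.** *We have*
$$VC(\mathcal R_k^z)\le k\log_2\frac{eN}{k}+(k+1)\log_2\Big(2e\log_2\frac{4eN}{k}\Big)=O(\nu).$$

*Proof.* A list with rules $(c_i\to p_i)$ and default $p$ predicts $1$ on $s$ exactly when
$$\sum_{i=1}^{|R|}2^{|R|-i+1}(2p_i-1)\mathbf 1[c_i\subseteq s]+(2p-1)>0 .$$
So the lists that use conditions from a fixed set of $k$ conditions form a class of VC-dimension at most $k+1$.

Suppose that $v\ge k+1$ points are shattered. Put $x=v/(k+1)$ and $L=\log_2(eN/k)$. Sauer's lemma gives $2^v\le\binom Nk(ex)^{k+1}$, and therefore
$$v\le kL+(k+1)\log_2(ex).$$
Since $\log_2(ex)\le x/2+2$, this implies $x\le2L+4$. Substituting this bound in the last display proves the claim. ∎

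#### 4.1.2 Lower bound to the VC-dimension

**Theorem 4.2.** *For all $1\le z\le d$ and $1\le k\le N$,*
$$VC(\mathcal R_k^z)\ge\max\Big\{k+1,\ \frac{k}{17}\log_2\frac{eN}{k}\Big\}.$$

Thus $VC(\mathcal R_k^z)=\Theta(\nu)$, with constants independent of $k$, $z$ and $d$. In comparison, the general lower bound $\lfloor kz\log_2(d/(zk^{1/z}))\rfloor$ of [PV24] is vacuous once $k\ge(d/z)^z$.

#### 4.1.3 Lists with few mistakes

The VC-dimension alone cannot give Theorem 4.8, by the lower bound of [HLZ24]. We now prove the additional properties of rule lists that we need. Fix a rule set $Q$ and write $G=G_Q$. All lists in this subsection belong to $\Pi(Q)$.

**Lemma 4.3.** *Let $T$ be $Q$-consistent.*

*(a) $G(T)$ is well defined and makes no mistake on $T$.*

*(b) If $T\subseteq T'$ and $G(T)$ makes no mistake on $T'$, then $G(T')=G(T)$.*

*(c) At most $k$ instances $x\in T$ satisfy $G(T\setminus\{x\})\ne G(T)$.*

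*Proof.* (a) Let $R$ make no mistake on $T$. At any step, let $u$ be the first rule of $R$ not yet placed. An uncaptured instance that satisfies the condition of $u$ is captured by $u$ in $R$, so $u$ is not blocked. Thus the procedure does not get stuck. A rule placed while unblocked makes no mistake. The default applies to the same instances as in $R$.

(b) We use induction on the steps. The rule chosen for $T$ is not blocked in $T'$, since $G(T)$ makes no mistake there. Every rule blocked in $T$ is blocked in $T'$. So the two runs make the same choice.

(c) Say that an unplaced rule is *skipped* at a step if it precedes, under $\prec$, the rule chosen at that step. For each rule that is ever skipped, mark one instance that blocks it at the last step at which it is skipped. That instance also blocks the rule at all earlier steps. After deleting an unmarked instance, every skipped rule is still blocked and every chosen rule is still unblocked, so the run is unchanged. At most $k$ instances are marked. ∎

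Call $R$ *canonical for $U$* if $R=G(T)$ for some $Q$-consistent $T\subseteq U$. The collection $U$ itself need not be consistent. A list canonical for $U$ is canonical for every collection containing $U$. By Lemma 4.3(b), it satisfies $R=G(U\setminus M_U(R))$.

There can be $k!$ orderings, but few of them are both canonical and accurate.

**Lemma 4.4.** *For every $U$ and $j\ge0$, at most $\big(e(1+j/k)\big)^k$ lists are canonical for $U$ and make at most $j$ mistakes on $U$.*

*Proof.* For a rule $u$, let $\mathrm{err}_u(R)$ be the number of instances of $M_U(R)$ captured by $u$. We show that the vector $(\mathrm{err}_u(R))_{u\in Q}$ determines a canonical list.

Let $R\ne R'$ be canonical. At the first position where they differ, let $R$ have the rule $u=(c\to p)$ and let $R'$ have $u'$. By symmetry assume $u\prec u'$. Let $W$ be the set of instances of $U$ that are not captured by the common prefix, satisfy $c$, and have a label different from $p$. Then $\mathrm{err}_u(R)=|W|$.

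All mistakes of $u$ in $R'$ lie in $W$. Moreover, the run of $G$ on $U\setminus M_U(R')$ skipped $u$ at this position, so some instance of $W$ is not in $M_U(R')$. Hence $\mathrm{err}_u(R')<|W|$.

The number of vectors of at most $k$ nonnegative integers with sum at most $j$ is at most $\binom{\lfloor j\rfloor+k}{k}\le(e(1+j/k))^k$. ∎

The next lemma is the central step. We measure the distance between mistake sets by the size of their symmetric difference. The lemma bounds packings of nearly optimal lists with no dependence on $|U|$.

**Lemma 4.5.** *Let $j^\star=\min_{R\in\Pi(Q)}|M_U(R)|$ and $r>0$. Let $\mathcal P$ be a family of mistake sets on $U$, each of size at most $j^\star+r$, with pairwise distances greater than $6r$. Then*
$$|\mathcal P|\le\big(100\,(1+j^\star/r)\big)^k .$$

*Proof.* Put $j=j^\star+r$ and $\pi=\min\{1,4k/r\}$. Let $T$ contain each instance of $U$ independently with probability $\pi$. For $M\in\mathcal P$ the collection $T\setminus M$ is $Q$-consistent. So $R_M=G(T\setminus M)$ is defined, and it is canonical for $T$.

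We first bound the mistakes of $R_M$ outside $M$. For $x\in U\setminus M$, let $E_x$ be the event that $G(T\setminus(M\cup\{x\}))$ misclassifies $x$. This event is independent of whether $x\in T$. By Lemma 4.3(a) and (c), $E_x$ holds for at most $k$ instances $x\in T\setminus M$. Hence $\pi\sum_x\Pr(E_x)\le k$. The list $R_M$ misclassifies $x$ exactly when $x\notin T$ and $E_x$ holds, so
$$\mathbb E\,|M_U(R_M)\setminus M|\le\frac{k(1-\pi)}{\pi}\le\frac r4 .$$
We also have $\mathbb E|T\cap M|\le4kj/r$. Call $M$ *good* if
$$|M_U(R_M)\setminus M|\le r\qquad\text{and}\qquad|T\cap M|\le16kj/r .$$
By Markov's inequality, each $M$ is good with probability at least $1/2$. Fix $T$ for which at least half of $\mathcal P$ is good.

Near-optimality now bounds the other half of the symmetric difference. For good $M$,
$$|M\setminus M_U(R_M)|=|M|-|M_U(R_M)|+|M_U(R_M)\setminus M|\le(j^\star+r)-j^\star+r=2r .$$
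So $M$ is within distance $3r$ of $M_U(R_M)$, and $M\mapsto R_M$ is injective on good sets. Each such $R_M$ makes at most $|T\cap M|\le16kj/r$ mistakes on $T$. Lemma 4.4 applied to $T$ gives
$$|\mathcal P|\le2\big(e(1+16j/r)\big)^k\le(100j/r)^k,$$
where we used $j\ge r$. ∎

To analyze arbitrary minimizers, we need a version of Lemma 4.4 for lists that are not canonical.

**Lemma 4.6.** *Let $|U|\ge k$ and $b=\min\{k,\ln(e|U|/k)\}$. The lists in $\Pi(Q)$ have at most $\big(e^4\,b\,(1+j/k)^2\big)^k$ distinct mistake sets on $U$ of size at most $j$.*

### 4.2 Approximation guarantees

The preceding lemmas give the following deviation bounds. The first one concerns only lists whose order is optimal on the sample. This restriction is what allows us to use Lemma 4.5.

**Theorem 4.7.** *There is an absolute constant $C_0\ge1$ such that, for a sample $\mathcal S$ of size $m\ge k$, the following two statements hold together with probability at least $1-\delta$.*

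*(i) For every rule set $Q$ and every $R$ that minimizes $\ell(\cdot,\mathcal S)$ over $\Pi(Q)$,*
$$\ell(R,\mathcal D)\le\ell(R,\mathcal S)+C_0\left(\sqrt{\frac{\ell(R,\mathcal S)\,\gamma}{m}}+\frac{\gamma+\xi}{m}\right).$$
*Here $\xi=0$ if $R$ is canonical for $\mathcal S$, and otherwise $\xi=\xi_m:=k\ln\min\{k,\ln(2em/k)\}$.*

*(ii) The optimal list satisfies*
$$\ell(R^\star,\mathcal S)\le\ell(R^\star,\mathcal D)+C_0\left(\sqrt{\frac{\ell(R^\star,\mathcal D)\,\gamma}{m}}+\frac{\gamma}{m}\right).$$

We can now prove the main result.

**Theorem 4.8.** *There is an absolute constant $C$ such that, for every dataset, every $\alpha\ge0$ and every sample size*
$$m\ge C\,\frac{k\ln(eN/k)+\ln(1/\delta)}{\varepsilon^2\theta},$$
*the list $\tilde R$ returned by SortRuLe is an $(\varepsilon,\theta)$-approximation with probability at least $1-\delta$.*

*Proof.* Take $C=100C_0^2$ and assume the event of Theorem 4.7. Let $L=\ell(R^\star,\mathcal D)$ and $\bar L=\max\{L,\theta\}$, so that $\gamma/m\le\varepsilon^2\bar L/C$.

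Let $R$ be any minimizer of $\ell(\cdot,\mathcal S)$ over $\mathcal R_k^z$. By (ii),
$$\ell(R,\mathcal S)\le\ell(R^\star,\mathcal S)\le L+\frac{2C_0}{\sqrt C}\,\varepsilon\bar L=L+\frac{\varepsilon\bar L}{5}\le2\bar L .$$
The list $R$ is also a minimizer among the orderings of its own rule set, so (i) gives
$$\ell(R,\mathcal D)\le L+\frac{\varepsilon\bar L}{5}+\frac{\sqrt2+1}{10}\,\varepsilon\bar L+\frac{C_0\xi}{m}\le L+\frac{\varepsilon\bar L}{2}+\frac{C_0\xi}{m}.\tag{1}$$
The list $\tilde R$ is a minimizer and is canonical for $\mathcal S$. It therefore satisfies (1) with $\xi=0$. ∎

**Theorem 4.9.** *There is an absolute constant $C'$ such that, if*
$$m\ge C'\left(\frac{\nu+\ln(1/\delta)}{\varepsilon^2\theta}+\frac{k\psi}{\varepsilon\theta}\right),$$
*then with probability at least $1-\delta$ every minimizer of $\ell(\cdot,\mathcal S)$ over $\mathcal R_k^z$ is an $(\varepsilon,\theta)$-approximation.*

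*Proof.* Take $C'\ge C$. By (1), it suffices to show $C_0\xi_m/m\le\varepsilon\theta/2$. Let $x=m\varepsilon\theta/k$, so that $x\ge C'(1+\psi)$. We have
$$\ln\frac{2em}{k}=\ln\frac{e}{\varepsilon\theta}+\ln(2x)\le\big(1+\ln(2x)\big)\ln\frac{e}{\varepsilon\theta}.$$
Hence
$$\frac{\xi_m}{m}\le\varepsilon\theta\,\frac{\psi+\ln(1+\ln(2x))}{x},$$
which is at most $\varepsilon\theta/(2C_0)$ when $C'$ is large enough. ∎

Neither theorem uses the fact that conditions are conjunctions. Both hold for any family of $N$ conditions fixed before sampling, such as a pre-mined one.

## 5 Optimality of the Sample Sizes

In this section $\alpha=0$. We take $\varepsilon$ and $\theta$ rational, so that the distributions we construct are realized by finite datasets.

**Theorem 5.1.** *Let $\theta\le1/10$ and $\delta\le1/8$. Suppose that an algorithm sees only a sample of size $m$ and, on every dataset, returns an $(\varepsilon,\theta)$-approximation with probability at least $1-\delta$. Then*
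$$m=\Omega\left(\frac{\nu+\ln(1/\delta)}{\varepsilon^2\theta}\right).$$
*This holds for all $k$, $z$ and $d$, even if the algorithm is randomized and may return an arbitrary classifier.*

The next theorem shows that Step 3 of SortRuLe cannot simply be dropped.

**Theorem 5.2.** *Let $z=1$ and $q=\big\lfloor\frac13\min\{k,\log_2\frac1{\varepsilon\theta}\}\big\rfloor$, and suppose $q\ge16$. There is a dataset with $\ell(R^\star,\mathcal D)=0$ on which the following holds. If*
$$m\le\frac{k\ln q}{192\,\varepsilon\theta},$$
*then with probability at least $1/2$ some $R\in\mathcal R_k^1$ has $\ell(R,\mathcal S)=0$ and $\ell(R,\mathcal D)\ge2\varepsilon\theta$.*

If $q\ge16$ then $\ln q=\Theta(\psi)$, and otherwise $\psi=O(1)$. So for $z=1$, in the range of Theorem 5.1, the bound of Theorem 4.9 is tight in all parameters.

As an example, take $z=1$, $k=d$, $\theta=1/d$, and constant $\varepsilon$ and $\delta\le1/8$. The bounds of [PV24] and [LLS01] both ask for order $d^2\ln d$ instances. The sample size that makes every minimizer accurate is $\Theta(d^2\ln\ln d)$. After reordering, it is $\Theta(d^2)$.

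## 6 Conclusions

We determined, up to absolute constants, the VC-dimension of rule lists and the sample size needed to approximate an optimal list. The optimal size is reached by adding one greedy pass to any exact solver. Without that pass, unfavorable tie-breaking can cost a doubly logarithmic factor.

Our chaining argument gives large constants, and reducing them would be needed for the bound to compete numerically with that of [PV24] on short lists. It would also be interesting to know whether an analogue of Lemma 4.5 holds for sparse decision trees.

## A Appendix

### A.1 Proofs of Section 4.1

**Proof of Theorem 4.2.** Write $V=VC(\mathcal R_k^z)$. We repeatedly use the following fact: if distinct sets are listed by nonincreasing size, none is contained in a later one.

List any $k$ conditions in this way, and regard them also as points. Each point is captured by its own rule, and the empty set receives the default. Hence $V\ge k+1$.

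*Splitting the features into blocks.* Let $B(d,z)=\sum_{i=0}^z\binom di$. For $1\le z\le d$ and $q=\lfloor d/z\rfloor$, we claim that
$$B(d,z)\le4(q+1)\,B(d-q,z-1).\tag{2}$$
First,
$$\frac{B(d,z)}{B(d,z-1)}\le1+\frac{\binom dz}{\binom d{z-1}}=\frac{d+1}{z}\le q+1 .$$
It remains to show $B(d,z-1)\le4B(d-q,z-1)$. For $q=1$ this follows from Pascal's rule. For $q\ge2$, a uniform set of size $i\le z-1$ avoids $q$ given features with probability
$$\prod_{l=0}^{q-1}\Big(1-\frac{i}{d-l}\Big)\ge\Big(1-\frac1q\Big)^q\ge\frac14,$$
because $d-l>q(z-1)$. This proves (2).

Set $d_0=d$. For $i=1,\dots,z$, set $q_i=\lfloor d_{i-1}/(z-i+1)\rfloor$ and $d_i=d_{i-1}-q_i$. By induction $d_i\ge z-i$ and $q_i\ge1$. Choose disjoint blocks of features $F_1,\dots,F_z$ with $|F_i|=q_i$. Put $B_i=B(d_i,z-i)$ and $a_i=\lfloor\log_2(q_i+1)\rfloor\ge1$. By (2),
$$B_{i-1}\le2^{4a_i}B_i\qquad\text{and}\qquad B_{i-1}\le8q_iB_i.\tag{3}$$

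Let $h=\lceil k/2\rceil$. Since $B_0=N+1>h$ and $B_z=1$, there is $l\ge1$ with $B_{l-1}>h\ge B_l$. We give two constructions. In both, a rule with an empty condition is read as the default and ends the list.

*First construction.* Let $A=a_1+\dots+a_{l-1}$, and partition $[A]=\{1,\dots,A\}$ into parts $P_i$ of size $a_i$. Assign a distinct feature $\phi_X\in F_i$ to each nonempty $X\subseteq P_i$, for every $i<l$. For $x\in[A]$, let $w_x$ be the set of all assigned features $\phi_X$ with $x\notin X$. For $Y\subseteq[A]$, let
$$c_Y=\{\phi_{P_i\setminus Y}:\ i<l,\ P_i\setminus Y\ne\emptyset\}.$$
Then $|c_Y|\le l-1$, and $c_Y\subseteq w_x$ if and only if $x\in Y$.

As $B_{l-1}>h$, there are distinct sets $E_1,\dots,E_h$ of at most $z-l+1$ features outside $F_1\cup\dots\cup F_{l-1}$. List them by nonincreasing size, and consider the points $E_i\cup w_x$. Given $Y_1,\dots,Y_h\subseteq[A]$, form the list
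$$(E_1\cup c_{Y_1}\to1),\ (E_1\to0),\ (E_2\cup c_{Y_2}\to1),\ (E_2\to0),\ \dots,\ (E_h\cup c_{Y_h}\to1)$$
with default $0$. It has at most $2h-1\le k$ rules, and it predicts $1$ on $E_i\cup w_x$ exactly when $x\in Y_i$. By (3),
$$V\ge hA\ge\frac h4\log_2\frac{B_0}{B_{l-1}}.\tag{4}$$

*Second construction.* Let $t=\lceil h/B_l\rceil\le2h/B_l$. Choose $t$ disjoint sub-blocks of $F_l$ of size $\lfloor q_l/t\rfloor$, and let $a=\lfloor\log_2(\lfloor q_l/t\rfloor+1)\rfloor$. We show $V\ge ha$, which is trivial if $a=0$.

In sub-block $i$, assign a distinct feature $\phi_{i,Y}$ to each nonempty $Y\subseteq[a]$, and let $w_{i,x}=\{\phi_{i,Y}:x\in Y\}$. This is the block used in [PV24] for $z=1$. Choose $h\le tB_l$ distinct pairs $(E,i)$, where $i\in[t]$ and $E$ is a set of at most $z-l$ features outside $F_1\cup\dots\cup F_l$. Each pair contributes the $a$ points $E\cup w_{i,x}$.

To realize a labeling, process the sets $E$ that occur by nonincreasing size. For each pair $(E,i)$, let $Y$ be the set of indices $x$ labeled $1$, and append $(E\cup\{\phi_{i,Y}\}\to1)$ if $Y\ne\emptyset$. After all pairs with this $E$, append $(E\to0)$. The last rule of the list can be replaced by the default $0$, which leaves at most $2h-1$ rules. This list realizes the labeling. By (3),
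$$V\ge ha\ge h\Big(\log_2\frac{q_l}{t}-1\Big)\ge h\Big(\log_2\frac{B_{l-1}}{h}-5\Big).\tag{5}$$

Adding four times (4) to (5) gives
$$5V\ge h\Big(\log_2\frac{B_0}{h}-5\Big)\ge h\log_2\frac{eN}{k}-7h .$$
Since $k\le2h\le k+1\le V$, we conclude that $17V\ge k\log_2(eN/k)$. ∎

**Proof of Lemma 4.6.** Let $\lambda=\ln(e|U|/k)\ge1$ and $a=\lfloor k/\lambda\rfloor$, so that $k/(a+1)\le b$. We encode each mistake set $M$ of size at most $j$ by a small subset of $M$ and two vectors of counts.

*The encoding.* Let $U^M$ be $U$ with the labels of $M$ flipped. It is $Q$-consistent, and the list $R_M=G(U^M)$ has mistake set exactly $M$ on $U$.

For a rule $u=(c\to p)$, let $H_u$ be the set of instances of $U$ that satisfy $c$ and have original label $p$. In $R_M$, every instance of $M\cap H_u$ is captured strictly before $u$, since $u$ would classify it correctly.

Given $A\subseteq M$, let $\tau_u$ be the last position of $R_M$ that captures an instance of $A\cap H_u$, with $\tau_u=0$ if this set is empty. Let $f_u$ be the number of instances of $M\cap H_u$ captured after position $\tau_u$.

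We can choose $A$ with $|A|\le a$ and $\sum_uf_u\le bj$. If $|M|\le a$, take $A=M$, so that all $f_u$ vanish. Otherwise, let $A$ be a uniform subset of $M$ of size $a$. For a given $u$, enumerate $M$ starting with $M\cap H_u$, in nonincreasing order of capture position. The instances counted by $f_u$ precede every element of $A$ in this enumeration. Hence $\mathbb Ef_u\le(|M|-a)/(a+1)$, and some $A$ has $\sum_uf_u\le kj/(a+1)\le bj$.

Fix such an $A$. The code of $M$ is $\big(A,(\mathrm{err}_u(R_M))_u,(f_u)_u\big)$, where $\mathrm{err}_u$ is as in Lemma 4.4 and refers to the original labels.

*The encoding is injective.* Suppose that $M\ne M'$ have the same code. Then $R_M\ne R_{M'}$. Let $i$ be the first position where they differ. By symmetry, assume that the rule $u=(c\to p)$ of $R_M$ at this position precedes the rule of $R_{M'}$ under $\prec$.

The common prefix captures all of $M\cap H_u$, and hence all of $A\cap H_u$. So $\tau_u$ is the same for both lists, and $\tau_u<i$. The sets $M$ and $M'$ agree on the instances captured by the common prefix. Therefore positions $\tau_u+1,\dots,i-1$ already capture $f_u$ instances of $M'\cap H_u$. Since the codes agree, no instance of $M'\cap H_u$ survives the prefix.

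The run of $G$ on $U^{M'}$ skipped $u$ at position $i$, so some instance blocked $u$ there. That instance is not in $M'\cap H_u$. It therefore has an original label different from $p$ and lies outside $M'$. With $W$ defined as in Lemma 4.4, it belongs to $W\setminus M'$. We obtain $\mathrm{err}_u(R_{M'})<|W|=\mathrm{err}_u(R_M)$, a contradiction.

*Counting the codes.* The function $x\mapsto(e|U|/x)^x$ is increasing on $(0,|U|]$. So the number of choices for $A$ is at most
$$\Big(\frac{e|U|\lambda}{k}\Big)^{k/\lambda}=e^{k(\lambda+\ln\lambda)/\lambda}\le e^{2k}.$$
The two vectors have at most $(e(1+j/k))^k$ and $(e(1+bj/k))^k$ values. Since $b\ge1$, the product is at most $(e^4b(1+j/k)^2)^k$. ∎

### A.2 Proofs of Section 4.2

**Proof of Theorem 4.7.** Fix a rule set $Q$ and a number $y\ge k$. We treat two cases in parallel. In the first, $\xi=0$, and a list in $\Pi(Q)$ is *eligible* for a collection if it is canonical for it. In the second, $\xi=\xi_m$, and all lists in $\Pi(Q)$ are eligible.

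*Step 1: chaining on a double sample.* Fix a collection $U$ of $2m$ instances, arranged in $m$ pairs. Independent fair coins send one member of each pair to $\mathcal S$ and the other to $\mathcal S'$. For $M\subseteq U$, let
$$Z(M)=|M\cap\mathcal S'|-|M\cap\mathcal S| .$$
The difference $Z(M)-Z(M')$ is a sum of independent signs with coefficients $b_i$, where $|b_i|\le2$ and $\sum_i|b_i|\le|M\triangle M'|$. By Hoeffding's inequality, whenever $|M\triangle M'|\le\rho$,
$$\Pr\big(Z(M)-Z(M')>2\sqrt{\rho h}\big)\le e^{-h}\qquad(h>0).\tag{6}$$

Let $j^\star=\min_{R\in\Pi(Q)}|M_U(R)|$, and let $M^\circ$ be a mistake set of this size. It is also the mistake set of $G(U\setminus M^\circ)$, which is eligible for $U$. With $K=10^6$, define
$$\rho_0=K\big(\sqrt{j^\star y}+y+\xi\big).$$

Fix an integer $l\ge0$, and put $r=2^l\rho_0$, $j=j^\star+r$ and $y_l=y+l$. Let $\mathcal F_l$ be the family of mistake sets of size at most $j$ of lists eligible for $U$. We apply Lemma 4.4 in the first case and Lemma 4.6 in the second. Using $\ln(1+x)\le\sqrt x$, both give
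$$\ln|\mathcal F_l|\le4k+2\sqrt{jk}+\xi .$$

Let $r_i=2^{-i}j$, and let $I\ge0$ be the largest index with $r_I\ge r$. Put $\mathcal P_0=\{M^\circ\}$. For $1\le i\le I$, let $\mathcal P_i$ be a maximal subfamily of $\mathcal F_l$ with pairwise distances greater than $6r_i$. None of these families depends on the coins.

For each $0\le i\le I$, every member of $\mathcal F_l$ is within distance $6r_i$ of $\mathcal P_i$. For $1\le i\le I$, Lemma 4.5 applies with parameter $r_i\ge r$ and gives
$$\ln|\mathcal P_i|\le k\ln\big(100(1+2^i)\big)\le k(5+i).$$

Link each member of $\mathcal P_i$, $i\ge1$, to a member of $\mathcal P_{i-1}$ within distance $12r_i$. Apply (6) to these links with $h=(6+2i)y_l\ge k(5+i)+i+y_l$. Link each member of $\mathcal F_l$ to a member of $\mathcal P_I$ within distance $6r_I<12r$, and apply (6) with $h=\ln|\mathcal F_l|+y_l$.

Except with probability $\sum_{i\ge0}e^{-y_l-i}\le2e^{-y_l}$, summing along the links shows that every $M\in\mathcal F_l$ satisfies
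$$Z(M)-Z(M^\circ)\le7\sqrt{jy_l}\sum_{i\ge1}\sqrt{(6+2i)2^{-i}}+7\sqrt{r\big(5y_l+\xi+2\sqrt{jy_l}\big)} .$$
The series is less than $9$. Since $y_l\le2^ly$, we have $y_l+\xi\le r/K$ and $j^\star y_l\le r^2/K^2$. Hence $jy_l\le2r^2/K$, and the right-hand side is at most
$$r\left(63\sqrt{2/K}+7\sqrt{5/K+2\sqrt{2/K}}\right)\le\frac r2 .$$

Take a union bound over $l$, and apply (6) once more to $M^\circ$ and $\emptyset$. With probability at least $1-5e^{-y}$,
$$Z(M^\circ)\le2\sqrt{j^\star y},\qquad Z(M)-Z(M^\circ)\le2^{l-1}\rho_0\quad\text{for all }l\ge0,\ M\in\mathcal F_l.\tag{7}$$

*Step 2: minimizers lie in $\mathcal F_0$.* Assume (7). Let $R$ be eligible for $U$ and minimize $\ell(\cdot,\mathcal S)$ over $\Pi(Q)$, and let $M=M_U(R)$. All lists in $\Pi(Q)$ have the same length, so $|M\cap\mathcal S|\le|M^\circ\cap\mathcal S|$. As $2|M\cap\mathcal S|=|M|-Z(M)$, this means
$$|M|-j^\star\le Z(M)-Z(M^\circ).$$
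Let $l\ge0$ be the least integer with $|M|-j^\star\le2^l\rho_0$. By (7), $|M|-j^\star\le2^{l-1}\rho_0$, which forces $l=0$. Then (7) gives $Z(M)\le\rho_0$.

Write $a=|M_{\mathcal S}(R)|$ and $a'=|M_{\mathcal S'}(R)|$. Since $j^\star\le a+a'$,
$$a'-a\le K\big(\sqrt{(a+a')y}+y+\xi\big).$$
If $x=a'-a$ is positive, we use $\sqrt{(a+a')y}\le\sqrt{2ay}+\sqrt{xy}$ and $K\sqrt{xy}\le x/2+K^2y/2$. In all cases, for an absolute constant $K_1$,
$$a'\le a+K_1\big(\sqrt{ay}+y+\xi\big).\tag{8}$$

*Step 3: removing the second sample.* Now let $\mathcal S$ and $\mathcal S'$ be independent samples of size $m$, and let $U$ be their union. Their joint law is invariant under swaps within pairs, and a list eligible for $\mathcal S$ is eligible for $U$. So, with probability at least $1-5e^{-y}$, inequality (8) holds for every list that is eligible for $\mathcal S$ and minimizes $\ell(\cdot,\mathcal S)$ over $\Pi(Q)$. Call these lists *candidates*. They are determined by $\mathcal S$.

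For a list $R$, let $\mu=m|M_{\mathcal D}(R)|/|\mathcal D|$. For $B\ge0$, the inequality $\mu-\sqrt{2\mu}\le B$ implies $\mu\le B+\sqrt{2B}+2$. Since $y\ge1$, there is thus an absolute constant $K_2$ such that (8) and $a'\ge\mu-\sqrt{2\mu}$ together imply
$$\mu\le a+K_2\big(\sqrt{ay}+y+\xi\big).\tag{9}$$

Suppose that some candidate violates (9), and select one as a function of $\mathcal S$. Given $\mathcal S$, its count $a'$ is binomial with mean $\mu$. By Chebyshev's inequality, $a'\ge\mu-\sqrt{2\mu}$ with probability at least $1/2$, and then (8) fails. Hence some candidate violates (9) with probability at most $10e^{-y}$.

*Step 4: all rule sets.* Set
$$y=k\ln\frac{2eN}{k}+\ln\frac{41}{\delta}\le6\gamma .$$
Take a union bound over the two cases and the at most $2(2eN/k)^k$ rule sets. Then (9) holds for all candidates except with probability $40\delta/41$. Dividing by $m$, adding $\alpha|R|$ and using $a/m\le\ell(R,\mathcal S)$ gives (i).

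By Bernstein's inequality,
$$\ell(R^\star,\mathcal S)\le\ell(R^\star,\mathcal D)+\sqrt{\frac{2\ell(R^\star,\mathcal D)y}{m}}+\frac ym$$
except with probability $e^{-y}\le\delta/41$. This gives (ii). ∎

### A.3 Proofs of Section 5

We use two standard facts [Tsy09, Chapter 2]. Suppose that two distributions have Kullback–Leibler divergence at most $\kappa$. Then the two error probabilities of any test between them sum to at least $1-\sqrt{\kappa/2}$ (Pinsker), and to at least $e^{-\kappa}/2$ (Bretagnolle–Huber).

**Proof of Theorem 5.1.** Let $s_0,\dots,s_v$ be shattered by $\mathcal R_k^z$, with $v\ge1$. For $\beta\in\{0,1\}^v$, define a dataset $\mathcal D_\beta$ as follows. For $1\le i\le v$, the instance $(s_i,\beta_i)$ has frequency $(1+8\varepsilon)\theta/v$, and $(s_i,1-\beta_i)$ has frequency $\theta/v$. The remaining frequency, $1-(2+8\varepsilon)\theta\ge0$, goes to $(s_0,0)$.

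The optimal loss is $\theta$. A classifier that disagrees with $\beta$ on $H$ of the points $s_1,\dots,s_v$ has loss at least $\theta+8\varepsilon\theta H/v$. So an $(\varepsilon,\theta)$-approximation has $H\le v/8$.

If $\beta$ and $\beta'$ differ in one coordinate, the divergence between the corresponding samples is
$$m\,\frac{8\varepsilon\theta}{v}\ln(1+8\varepsilon)\le\kappa:=\frac{64m\varepsilon^2\theta}{v}.$$

First take $v=VC(\mathcal R_k^z)-1$. The guarantee of the algorithm implies $\mathbb EH\le v/8+\delta v\le v/4$ for every $\beta$. Averaging over uniform $\beta$ and applying Pinsker's bound to each coordinate gives $\mathbb EH\ge\frac v2(1-\sqrt{\kappa/2})$. Hence $\kappa\ge1/2$, that is, $m\ge v/(128\varepsilon^2\theta)$. By Theorem 4.2, $v=\Omega(\nu)$.

Next take $v=1$. The algorithm then identifies $\beta$ with error probability at most $\delta$, so $2\delta\ge e^{-\kappa}/2$. Since $\delta\le1/8$,
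$$m\ge\frac{\ln(1/(4\delta))}{64\varepsilon^2\theta}\ge\frac{\ln(1/\delta)}{192\varepsilon^2\theta}.$$
The two bounds together prove the theorem. ∎

**Proof of Theorem 5.2.** Let $b=\lfloor k/(3q)\rfloor\ge k/(6q)$ and $w=4\varepsilon\theta/(bq)$.

*The dataset.* Since $k\le N=d$, we can choose $b$ disjoint groups of $3q$ features. Each group consists of a set $F$ of $2q$ features and $q$ markers $\mu_1,\dots,\mu_q$. The points of *level* $i$ in the group are the sets $\{\mu_i\}\cup X$ with $X\subseteq F$ and $|X|=2q-i$.

Give each of these points frequency $w$. Since $\varepsilon\theta\le8^{-q}$, their total frequency is at most $b4^qw\le1/2$. Put the remaining frequency on the empty set. All labels are $0$, so the optimal loss is $0$.

*The list.* Given $\mathcal S$, we build a list with default $0$, one group after another. In a group, start from $X_0=F$ and process the levels $i=1,\dots,q$.

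Level $i$ *succeeds* if, for some $x\in X_{i-1}$, the point $\{\mu_i\}\cup(X_{i-1}\setminus\{x\})$ is absent from $\mathcal S$. In that case, take the first such $x$ and append $(\{x\}\to0)$ followed by $(\{\mu_i\}\to1)$. Otherwise, take the first $x\in X_{i-1}$ and append only $(\{x\}\to0)$. In both cases set $X_i=X_{i-1}\setminus\{x\}$.

The list has at most $2bq\le k$ rules. A point $\{\mu_i\}\cup X$ receives prediction $1$ exactly when level $i$ succeeds and $X$ avoids the $i$ features removed so far. Since $|X|=2q-i$, the latter means $X=X_i$. So the list makes no mistake on $\mathcal S$, and its loss on $\mathcal D$ is $w$ times the number of successful levels.

*Most levels succeed.* Fix a group and a level $i$. Condition on the positions and values of the draws that fall in the lower levels of this group, which determine $X_{i-1}$. The other draws are independent. Each of them hits each of the at least $q$ points examined at level $i$ with the same probability $w'\le2w$.

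Let $Y$ be the number of examined points that are not drawn. The hypothesis gives $m\le(\ln q)/(8w)$, so
$$\mathbb EY\ge q(1-2w)^m\ge qe^{-4wm}\ge\sqrt q\ge4 .$$
The indicators that sum to $Y$ have nonpositive covariances, because $1-2w'\le(1-w')^2$. Hence $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives $\Pr(Y=0)\le1/4$.

By Markov's inequality, with probability at least $1/2$ at least half of the $bq$ levels succeed. The loss of the list is then at least $wbq/2=2\varepsilon\theta$. ∎
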